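\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}

\title{On the Global Convergence of Alternating Minimization in Univariate Max-Affine Regression: Landscape and Iteration Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

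\begin{abstract}
We study alternating minimization (AM), the standard heuristic for fitting a maximum of $k$ affine functions, whose known recovery guarantees for three or more pieces are local. We show that on the line, population AM recovers a target with $r$ pieces from \emph{every} initial partition into $k\ge r$ intervals, as long as cells with identical fits are not merged. This holds for every covariate density that is positive on an interval and has finite variance, and it needs no separation between the pieces. For $k=r$ and well-conditioned instances, the worst-case number of iterations is $2^k$ up to polynomial factors. On noisy samples, AM with a vanishing tolerance for ties is asymptotically as accurate as an oracle that knows the true pieces. In the plane, one extra piece gives global convergence for models without intercepts, whereas with intercepts no distribution-free guarantee is possible.
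\end{abstract}

\section{Introduction}

In max-affine regression, the response is modeled as the maximum of $k$ affine functions of the covariates. It is the basic parametric model for learning a convex function, and it includes real phase retrieval and the estimation of a polytope from its support function. The least squares objective is non-convex, and the usual way to attack it is the algorithm of \citet{mb}: fit an affine function on each cell of a partition, reassign every point to the function that is largest there, and repeat. This procedure, now called alternating minimization (AM), need not decrease the loss, and Magnani and Boyd gave a dataset on which it cycles. \citet{g22,g20} proved that it converges when started close to the true parameters. To our knowledge, whether it converges without such a start has remained open for three or more pieces, even with a single covariate and infinitely many samples.

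In this work we answer this question in dimension one. The first-order conditions on a cell, combined with the convexity of the target, force the residual either to vanish on the cell or to have the sign pattern $(+,-,+)$. An error in one cell is therefore visible at both of its endpoints, and the neighboring cells can balance it only if they have errors too. So at a suboptimal equilibrium every cell contains a breakpoint of the target, and when $k\ge r$ there are too few breakpoints for that. The same chain of interactions determines the running time. An error can be squared each time it passes through a cell, and AM may need exponentially many steps to respond to what is left of it.

Section~\ref{sec:prelim} gives the setting and the main theorem. Section~\ref{sec:signs} explains the sign argument, and Section~\ref{sec:time} bounds the number of iterations. Section~\ref{sec:sample} treats noisy samples, and Section~\ref{sec:plane} treats two covariates. The remaining proofs are in the appendices.

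\subsection*{Our contributions}
\begin{itemize}
\item We prove that population AM with $k$ cells drives the risk to zero if and only if $k\ge r$, whatever the initial partition (Theorem~\ref{thm:main}). For implementations that merge tied cells, we determine exactly which initial partitions succeed (Corollary~\ref{cor:merge}).
\item For $k=r$, we show that AM converges quadratically after $O(k^22^k)$ steps, up to a factor that depends on the density and logarithmically on the conditioning of the target. This bound is uniform over initial partitions (Theorem~\ref{thm:upper}). We also show that $2^{k-3}$ steps can be necessary (Theorem~\ref{thm:lower}).
\item For $k=r$, a fixed start and $n$ noisy observations, we show that $\log_2\log_2 n+O(1)$ steps on the same sample match the oracle estimator up to $o_P(n^{-1/2})$ (Theorem~\ref{thm:sample}).
\item In the plane without intercepts, we show that $r+1$ cells always suffice while $r$ cells may not (Theorem~\ref{thm:circle}). With intercepts, we construct an attracting spurious fixed point for $k=r=2$ (Proposition~\ref{prop:plane}).
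\end{itemize}

\subsection*{Related work}

\paragraph{Max-affine regression.}
For two pieces, AM is the hinge-finding algorithm of \citet{breiman}. \citet{hd} combine related refitting steps with adaptive splitting, and \citet{sc} use AM to fit convex sets to support function evaluations. The guarantees of \citet{g22,g20} for AM, and of \citet{kl} for gradient methods, are non-asymptotic and hold in any dimension, but they require an accurate start. \citet{g22} obtain one by a spectral method followed by a search that is exponential in $k$. Convergence of AM from a random start has been established for phase retrieval \citep{zhang,cpt}, whose real version has two pieces that are negatives of each other. Our results are confined to low dimension, but allow any number of pieces and any start.

\paragraph{Free-knot approximation.}
Iterations that alternate between local least squares fits and moving the knots, together with their descent properties, were studied by \citet{baines} and \citet{tb} as a way to compute locally optimal meshes. For smooth targets, \citet{bcsw} give conditions under which the best free-knot linear spline is unique, and \citet{welper} bounds the error at critical points whose knots are already fine enough. Our targets are piecewise affine, so their curvature is singular, and we prove exact recovery. We use an order-preserving property of AM, whose analogue for Lloyd's algorithm on the line is classical; see \citet{kieffer} for the convergence of that algorithm. \citet{vattani} proved an exponential lower bound for Lloyd's algorithm in the plane.

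\paragraph{Counting units at stationary points.}
\citet{svl} used the signs in the first-order conditions of margin maximization to show that a univariate ReLU classifier of any width has $O(r)$ linear regions when its teacher has width $r$. Proposition~\ref{prop:landscape} is a count of this type. Our count is strictly below the size of the target, which turns it into an optimization guarantee. For ReLU networks with planar features, \citet{zbgl} bound the number of student directions at critical points through a sign pattern, and show that skip connections remove spurious minima. A recent preprint proves global convergence of population EM for univariate Gaussian mixtures with free weights \citep{em}. These results concern other models and algorithms, and our proofs do not rely on them.

\section{Preliminaries and main result}\label{sec:prelim}

\paragraph{Notations.}
We write $[k]=\{1,\dots,k\}$ and $(x)_+=\max\{x,0\}$. Inequalities between vectors are coordinatewise, and $\norm{\cdot}$ is the maximum norm. A \emph{line} is an affine function on $\reals$, which we identify with its two coefficients.

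\paragraph{The model.}
The covariate $X$ has law $\mu$ on an open interval $J$, which may be unbounded. The target is $f^*=\max_{i\in[r]}\ell_i^*$ with $r\ge2$. It has \emph{breakpoints} $\tau_1<\dots<\tau_{r-1}$ in $J$ and equals the line $\ell_i^*$ on the \emph{piece} $(\tau_{i-1},\tau_i)$, where $\tau_0,\tau_r$ are the ends of $J$. Its slope increases by $\Delta_i>0$ at $\tau_i$. We let $\Delta=\min_i\Delta_i$ and $V=\sum_i\Delta_i$. The risk of a function $f$ is $\Rcal(f)=\int(f-f^*)^2d\mu$. For a nonempty open interval $I\subseteq J$, let $\ell_I$ be the line minimizing $\int_I(f^*-\ell)^2d\mu$. Its residual $e_I=f^*-\ell_I$ is a convex function on all of $\reals$. Adding conditionally centered noise to the response does not change $\ell_I$.

\paragraph{Alternating minimization (AM).}
A partition is given by \emph{knots} $\bt=(t_1<\dots<t_{k-1})$ in $J$. Its \emph{cells} are $I_j=(t_{j-1},t_j)$ for $j\in[k]$, where $t_0,t_k$ are the ends of $J$. One step of population AM computes the lines $\ell_j=\ell_{I_j}$, outputs $f=\max_j\ell_j$, and reassigns each point to a largest line. If $\ell_j=\ell_{j+1}$, we say that there is a \emph{tie} at $t_j$, and this knot stays in place. By Lemma~\ref{lem:step}, the result is again a partition into $k$ intervals, with knots
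\begin{equation}\label{eq:T}
t_j'=T(t_{j-1},t_j,t_{j+1}),\qquad
T(u,z,v)=\begin{cases} z&\text{if }\ell_{(u,z)}=\ell_{(z,v)},\\ \text{the crossing point of }\ell_{(u,z)}\text{ and }\ell_{(z,v)}&\text{otherwise.}\end{cases}
\end{equation}
We denote the successive partitions by $\bt^0,\bt^1,\dots$, and the function fitted to $\bt^s$ by $f^s$.

\subsection{Assumptions}

\begin{assumption}[Covariate distribution]\label{asm:data}
The law $\mu$ has a density $p$ that is positive on $J$, and $\E X^2<\infty$.
\end{assumption}

Gaussian and uniform covariates both qualify. The pieces may be arbitrarily short, and the changes in slope may be arbitrarily small.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm:data}, run AM from any partition $\bt^0$ with $k$ cells. Then $\Rcal(f^s)$ is non-increasing in $s$, and it tends to zero if and only if $k\ge r$. If $k=r$, then $\bt^s\to\btau=(\tau_1,\dots,\tau_{r-1})$.
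\end{theorem}

The theorem has no exceptional initial partitions. For example, all the knots may start inside one piece of the target. Its proof appears in Appendix~\ref{app:main}.

Another common convention breaks ties in favor of the smallest index. This merges cells with identical lines, and so can reduce $k$. We call this variant \emph{merging AM}. Its outcome is decided by the first step.

\begin{corollary}\label{cor:merge}
Under Assumption~\ref{asm:data}, merging AM drives the risk to zero if and only if at least $r$ of the lines fitted to $\bt^0$ are distinct. If $\bt^0$ has no tie, then no tie ever occurs and the two variants coincide.
\end{corollary}

\begin{remark}[Exact vs.\ over-parameterization]
If every piece contains two initial knots, then all $r$ true lines are fitted in the first step, and merging AM succeeds. Suppose that the knots are drawn independently from $\mu$ and that every piece has mass at least $m_0$. Splitting the knots into two groups shows that this event has probability at least $1-2r(1-m_0)^{\lfloor (k-1)/2\rfloor}$. Theorem~\ref{thm:main} shows that keeping tied cells removes the need for any extra ones.
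\end{remark}

\section{Residual signs rule out spurious stationary points}\label{sec:signs}

Call an open interval \emph{mixed} if it contains a breakpoint, and \emph{pure} otherwise. If $I$ is pure, then $\ell_I$ is one of the true lines, so $e_I=0$ on $I$ and $e_I\ge0$ on $\reals$. The following lemma describes the other case.

\begin{lemma}\label{lem:sign}
If $I$ is mixed, then there are $a<b$ in $I$ such that $e_I<0$ on $(a,b)$ and $e_I>0$ on $\reals\setminus[a,b]$. Moreover, $(a,b)$ contains a breakpoint.
\end{lemma}

\begin{proof}
The normal equations say that $\int_Ie_I\ell\,d\mu=0$ for every line $\ell$. Since $e_I$ is not identically zero on $I$, it takes both signs there. By convexity, $\{x\in I:e_I(x)<0\}$ is an interval $(a,b)$. If $a$ were the left end of $I$, then $b\in I$, and $e_I(x)(x-b)$ would be nonnegative and not identically zero on $I$. This contradicts the normal equations. Hence $a\in I$, and likewise $b\in I$. Thus $e_I(a)=e_I(b)=0$, and convexity gives $e_I>0$ outside $[a,b]$. Finally, $e_I$ is not affine on $(a,b)$, so neither is $f^*$.
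\end{proof}

We call $(a,b)$ the \emph{core} of $I$. The core of a pure interval is the interval itself. In both cases $\ell_I$ is a chord of $f^*$, so its slope lies between the extreme slopes of $f^*$, and $e_I$ is $V$-Lipschitz.

\begin{proposition}\label{prop:landscape}
Under Assumption~\ref{asm:data}, let $f$ be a maximum of finitely many distinct lines whose coefficients form a stationary point of $\Rcal$. If $\Rcal(f)>0$, then every linear region of $f$ in $J$ contains a breakpoint of $f^*$ in its interior. In particular, $f$ has at most $r-1$ linear regions in $J$.
\end{proposition}

\begin{proof}
Let $I_1,\dots,I_k$ be the regions, and let $f=\ell_j$ on $I_j$. By dominated convergence, the gradient of $\Rcal$ in the coefficients of $\ell_j$ is $2\int_{I_j}(\ell_j-f^*)(x)\,(1,x)\,d\mu$. Hence $\ell_j=\ell_{I_j}$. Since $f$ is continuous, $e_{I_j}$ and $e_{I_{j+1}}$ agree at the common endpoint of their regions. This value is zero for a pure region, and positive for a mixed one by Lemma~\ref{lem:sign}. So the regions are all pure or all mixed, and in the first case $\Rcal(f)=0$.
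\end{proof}

To pass from this to Theorem~\ref{thm:main}, we must exclude cycles and handle cells that shrink to a point. Lemma~\ref{lem:sign} does both. A point is reassigned only where the two competing lines lie below the target, so the larger line is also the more accurate one, and the risk decreases. A shrinking cell has a vanishing residual, so it would take over part of any neighbor whose residual does not vanish.

\section{The worst-case number of iterations is exponential}\label{sec:time}

We now take $k=r$ and ask how long convergence takes.

\begin{theorem}\label{thm:upper}
Let $k=r$, $J=(0,1)$ and $\kappa=\sup_J p/\inf_J p<\infty$. Let $\rho$ be the length of the shortest piece, and set
\[
\lambda=\frac{\rho\Delta}{12\kappa^4V},\qquad s_0=14\,\kappa^4k^2\,2^k\log(1/\lambda).
\]
Then for every initial partition and all integers $m\ge0$ and $s\ge s_0+m$, we have $\norm{\bt^s-\btau}\le2^{-2^m}$.
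\end{theorem}

The proof, in Appendix~\ref{app:time}, shows that $T$ is non-decreasing in all three arguments. It therefore suffices to follow a run whose knots all start in the first piece, together with its mirror image. In that run the knots leave the first piece one by one. Each departure uses a chain of knots that lie slightly to the right of consecutive breakpoints, and an overshoot of $d$ at one breakpoint sustains an overshoot of order $d^2$ at the previous one. This repeated squaring is the source of the factor $2^k$, and the next theorem shows that the factor cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $k=r\ge3$ and let $\mu$ be uniform on $(0,1)$. Let $\tau_i=i/k$, with $\Delta_1=\dots=\Delta_{k-2}=1$ and $\Delta_{k-1}=1/16$. There is an initial partition without ties such that
\[
\norm{\bt^s-\btau}\ge\frac{15}{16k}\qquad\text{for all }s\le2^{k-3}.
\]
The same bound holds with probability at least $1/(2ek^2)$ if the initial knots are drawn independently from $\mu$.
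\end{theorem}

For this target $\log(1/\lambda)=O(\log k)$. The worst-case time to locate every breakpoint to within half a piece is thus between $2^{k-3}$ and $O(k^22^k\log k)$.

\section{Global convergence leads to oracle accuracy}\label{sec:sample}

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, where $Y=f^*(X)+\xi$, $\E[\xi\mid X]=0$, and $\E[\xi^2\mid X]$ is bounded. Noise destroys exact ties, so we detect them with a tolerance $\eta_n$. \emph{Sample AM} fits $\hat\ell_j$ by ordinary least squares to the observations in the $j$-th cell. If the slope of $\hat\ell_{j+1}$ exceeds that of $\hat\ell_j$ by more than $\eta_n$, it moves $t_j$ to their crossing point. Otherwise it leaves $t_j$ in place. All steps use the same sample. The run \emph{fails} if a fit is not unique or the new knots do not form a partition.

Let $\tilde\ell_j$ be the oracle estimator, namely the least squares fit to the observations in the $j$-th true piece.

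\begin{theorem}\label{thm:sample}
Under Assumption~\ref{asm:data}, suppose that $p$ is bounded, $\E X^4<\infty$, $\eta_n\to0$ and $\sqrt n\,\eta_n\to\infty$. Fix any initial partition with $k=r$ cells. Then sample AM never fails, with probability tending to one. Moreover, there is a constant $s_1$ such that, with $s_n=s_1+\lceil\log_2\log_2n\rceil$,
\[
\sup_{s\ge s_n}\max_{j\in[k]}\norm{\hat\ell_j^s-\tilde\ell_j}=o_P(n^{-1/2})
\qquad\text{and}\qquad
\sup_{s\ge s_n}\Rcal\Big(\max_{j\in[k]}\hat\ell^s_j\Big)=O_P(1/n).
\]
If the initial partition has no tie in the population, then the same holds for the original algorithm, which uses no tolerance and assigns each observation to a largest line.
\end{theorem}

The proof is in Appendix~\ref{app:sample}. We stress that this guarantee is asymptotic. The sample size at which it takes effect depends on the target and on the start, and we do not claim that it is polynomial in $k$.

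\section{In the plane, the answer depends on the intercepts}\label{sec:plane}

Consider first the model $f^*(\bx)=\max_{i\in[r]}\langle\bv_i^*,\bx\rangle$ on $\reals^2$, where $\bv_1^*,\dots,\bv_r^*$ are the vertices of a convex polygon and $r\ge3$. This is the problem of recovering a polygon from its support function. AM now fits a linear function on each sector of a partition of the plane, and again leaves tied boundaries in place.

\begin{theorem}\label{thm:circle}
Suppose that the covariate has a positive density on $\reals^2$ and a finite second moment. From every partition into $k\ge r+1$ sectors of angle less than $\pi$, population AM drives the risk to zero. This can fail for $k=r$, even for standard Gaussian covariates.
\end{theorem}

Once intercepts are allowed, the analogue of Theorem~\ref{thm:main} fails on an open set of starts.

\begin{proposition}\label{prop:plane}
Let $f^*(\bx)=|x_1|$ on $\reals^2$. There are a density on $[-2,2]^2$, bounded above and away from zero, and a nonempty open set of pairs of affine functions, from which population AM converges to a fixed point with two active pieces and risk greater than $1/12$.
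\end{proposition}

Both proofs are in Appendix~\ref{app:plane}. We leave open whether attracting spurious fixed points with at least $r$ active pieces exist for Gaussian covariates in dimension two or more.

\begin{thebibliography}{99}
\small
\bibitem[arXiv:2612.34252(2026)]{em} Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.
\bibitem[Baines(1994)]{baines} M.~J. Baines. Algorithms for optimal discontinuous piecewise linear and constant $L_2$ fits to continuous functions with adjustable nodes in one and two dimensions. \emph{Math. Comp.}, 1994.
\bibitem[Barrow et~al.(1978)]{bcsw} D.~L. Barrow, C.~K. Chui, P.~W. Smith, and J.~D. Ward. Unicity of best mean approximation by second order splines with variable knots. \emph{Math. Comp.}, 1978.
\bibitem[Breiman(1993)]{breiman} L.~Breiman. Hinging hyperplanes for regression, classification, and function approximation. \emph{IEEE Trans. Inf. Theory}, 1993.
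\bibitem[Chandrasekher et~al.(2023)]{cpt} K.~A. Chandrasekher, A.~Pananjady, and C.~Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization with random data. \emph{Ann. Statist.}, 2023.
\bibitem[Ghosh et~al.(2020)]{g20} A.~Ghosh, A.~Pananjady, A.~Guntuboyina, and K.~Ramchandran. Max-affine regression with universal parameter estimation for small-ball designs. In \emph{ISIT}, 2020.
\bibitem[Ghosh et~al.(2022)]{g22} A.~Ghosh, A.~Pananjady, A.~Guntuboyina, and K.~Ramchandran. Max-affine regression: Parameter estimation for Gaussian designs. \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem[Hannah and Dunson(2013)]{hd} L.~A. Hannah and D.~B. Dunson. Multivariate convex regression with adaptive partitioning. \emph{JMLR}, 2013.
\bibitem[Kieffer(1982)]{kieffer} J.~C. Kieffer. Exponential rate of convergence for Lloyd's method I. \emph{IEEE Trans. Inf. Theory}, 1982.
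\bibitem[Kim and Lee(2023)]{kl} S.~Kim and K.~Lee. Max-affine regression via first-order methods. arXiv:2308.08070, 2023.
\bibitem[Konheim and Weiss(1966)]{kw} A.~G. Konheim and B.~Weiss. An occupancy discipline and applications. \emph{SIAM J. Appl. Math.}, 1966.
\bibitem[Magnani and Boyd(2009)]{mb} A.~Magnani and S.~P. Boyd. Convex piecewise-linear fitting. \emph{Optimization and Engineering}, 10(1):1--17, 2009.
\bibitem[Safran et~al.(2022)]{svl} I.~Safran, G.~Vardi, and J.~D. Lee. On the effective number of linear regions in shallow univariate ReLU networks: Convergence guarantees and implicit bias. In \emph{NeurIPS}, 2022.
\bibitem[Soh and Chandrasekaran(2021)]{sc} Y.~S. Soh and V.~Chandrasekaran. Fitting tractable convex sets to support function evaluations. \emph{Discrete Comput. Geom.}, 2021.
\bibitem[Tourigny and Baines(1997)]{tb} Y.~Tourigny and M.~J. Baines. Analysis of an algorithm for generating locally optimal meshes for $L_2$ approximation by discontinuous piecewise polynomials. \emph{Math. Comp.}, 1997.
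\bibitem[van~der Vaart and Wellner(1996)]{vw} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Vattani(2011)]{vattani} A.~Vattani. $k$-means requires exponentially many iterations even in the plane. \emph{Discrete Comput. Geom.}, 2011.
\bibitem[Welper(2024)]{welper} G.~Welper. Nonlinear behaviour of critical points for a simple neural network. \emph{TMLR}, 2024.
\bibitem[Zhang(2020)]{zhang} T.~Zhang. Phase retrieval by alternating minimization with random initialization. \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem[Zimmermann et~al.(2026)]{zbgl} J.~P. Zimmermann, A.~Balakin, M.~Grillo, and G.~Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
\end{thebibliography}

\appendix

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:merge}}\label{app:main}

For a partition $\bt$, write $e_j=e_{I_j}$, let $(a_j,b_j)$ be the core of $I_j$, and define $\Ecal(\bt)=\sum_j\int_{I_j}e_j^2\,d\mu$.

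\begin{lemma}\label{lem:step}
Let $\bt'$ be given by Eq.~(\ref{eq:T}), with cells $I_j'$, and let $f=\max_j\ell_j$.
\begin{enumerate}
\item There is a tie at $t_j$ if and only if $(t_{j-1},t_{j+1})$ is pure. Otherwise $\ell_{j+1}$ has a strictly larger slope than $\ell_j$.
\item We have $b_j\le t_j'\le a_{j+1}$. Hence $\bt'$ is a partition and $I_j'$ contains the core of $I_j$. Moreover, $f=\ell_j$ on $I_j'$.
\item If $W_j$ is the closed interval between $t_j$ and $t_j'$, then
\begin{equation}\label{eq:descent}
\Ecal(\bt')\le\Rcal(f)=\Ecal(\bt)-\sum_{j=1}^{k-1}\int_{W_j}|e_j^2-e_{j+1}^2|\,d\mu .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The lines $\ell_j$ and $\ell_{j+1}$ are chords of $f^*$ on consecutive cores. By convexity their slopes are ordered, with equality only if $f^*$ is affine on $(a_j,b_{j+1})$. In that case neither core contains a breakpoint. Both cells are then pure by Lemma~\ref{lem:sign}, and $(a_j,b_{j+1})=(t_{j-1},t_{j+1})$. Conversely, if this interval is pure then the lines coincide. This proves the first item.

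If there is a tie, then $b_j=t_j'=a_{j+1}$. Otherwise, $e_j(b_j)=0\le e_{j+1}(b_j)$ and $e_{j+1}(a_{j+1})=0\le e_j(a_{j+1})$, so the lines cross in $[b_j,a_{j+1}]$. It follows that $\bt'$ is strictly increasing. Each difference $\ell_{j+1}-\ell_j$ is non-decreasing and vanishes at $t_j'$, so $\ell_j$ is a largest line on $I_j'$. This proves the second item.

The points that change cells are those of the intervals $W_j\subseteq[b_j,a_{j+1}]$. On $W_j$ both $e_j$ and $e_{j+1}$ are nonnegative, and the assignment changes from the smaller line to the larger one. The squared residual therefore drops by $|e_j^2-e_{j+1}^2|$. This gives the equality in Eq.~(\ref{eq:descent}). The inequality holds because refitting on $I_j'$ cannot do worse than $\ell_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Eq.~(\ref{eq:descent}), $\Ecal(\bt^{s+1})\le\Rcal(f^s)\le\Ecal(\bt^s)$. Thus both sequences decrease to a common limit $\Ecal_\infty$, and each integral in Eq.~(\ref{eq:descent}) tends to zero.

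If $I_{j+1}$ is pure then $a_{j+1}=t_j$, and if it is mixed then $a_{j+1}<\tau_{r-1}$. So $t_j'\le\max\{t_j,\tau_{r-1}\}$, and similarly $t_j'\ge\min\{t_j,\tau_1\}$. The knots therefore stay in a compact subset of $J$. Consider any subsequence along which $\bt^s$ converges to some $\bar\bt$. The limit cells $\bar I_j=(\bar t_{j-1},\bar t_j)$ may be empty. Call $j$ \emph{bad} if $\bar I_j$ contains a breakpoint. Along the subsequence, there are three cases.
\begin{itemize}
\item The index $j$ is bad. By dominated convergence in the normal equations, $\ell_j\to\ell_{\bar I_j}$. By Lemma~\ref{lem:sign}, the value of $e_j$ at each knot that bounds $I_j$ has a positive limit, and so does $\int_{I_j}e_j^2d\mu$.
\item The cell $\bar I_j$ is nonempty and pure. Again $\ell_j\to\ell_{\bar I_j}$, and these quantities tend to zero.
\item The cell $\bar I_j$ is empty. Since $e_j$ is $V$-Lipschitz and has a zero in $I_j$, we have $|e_j|\le V|I_j|\to0$ on $I_j$. These quantities tend to zero once more.
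\end{itemize}

Suppose that $j<k$ is bad and $j+1$ is not. Then there is $c>0$ such that, far enough along the subsequence, $e_j(t_j)\ge4c$ and $e_{j+1}(t_j)\le c$. On $W=[t_j-c/V,t_j]$ we get $e_j\ge3c$ and $e_{j+1}\le2c$. Since $e_j(b_j)=0$, we have $W\subseteq(b_j,t_j]$. Since $\ell_{j+1}>\ell_j$ on $W$, we have $W\subseteq W_j$, and in particular $e_{j+1}\ge0$ on $W$. Hence
\[
\int_{W_j}|e_j^2-e_{j+1}^2|\,d\mu\ \ge\ 5c^2\mu(W)\ \longrightarrow\ 5c^2\mu\big([\bar t_j-c/V,\bar t_j]\big)>0,
\]
which is a contradiction. Symmetrically, $j+1$ cannot be bad unless $j$ is. So either all indices are bad or none is.

If $k\ge r$, the $k$ disjoint limit cells cannot each contain one of the $r-1$ breakpoints. Hence no index is bad, and $\Ecal_\infty=0$. Every breakpoint is then a coordinate of $\bar\bt$. When $k=r$ this forces $\bar\bt=\btau$, and since the subsequence was arbitrary, $\bt^s\to\btau$. If $k<r$, some breakpoint is not a coordinate of $\bar\bt$. Then some index is bad, and $\Ecal_\infty>0$.
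\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:merge}]
A mixed cell stays mixed, because the new cell contains its core. So a tie at $t_j'$ requires $I_j$ and $I_{j+1}$ to be pure. They are then contained in $I_j'$ and $I_{j+1}'$, so there was already a tie at $t_j$. Thus no new tie is ever created. Deleting the tied knots of $\bt^0$ leaves the set of fitted lines unchanged, and gives a partition without ties that has one cell for each distinct line. Merging AM coincides with AM started from this partition, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}}\label{app:time}

Throughout this appendix we work under the assumptions of Theorem~\ref{thm:upper}.

\subsection{Monotonicity and the fit to a hinge}

\begin{lemma}\label{lem:mono}
The map $T$ is non-decreasing on $\{(u,z,v):0\le u<z<v\le1\}$ in the coordinatewise order.
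\end{lemma}

\begin{proof}
We first show that moving either endpoint of an interval $I=(u,v)$ to the right rotates $\ell_I$ counterclockwise about a point in the closure of its core. Let $m$ and $\sigma^2$ be the mean and variance of $X$ given $X\in I$, and set
\[
x_v=m-\frac{\sigma^2}{v-m},\qquad x_u=m+\frac{\sigma^2}{m-u}.
\]
The line $\ell_I$ is locally Lipschitz in each endpoint. Differentiating the normal equations gives, for almost every value of the endpoint being moved,
\[
\partial_v\ell_I(x)=\frac{p(v)e_I(v)(v-m)}{\sigma^2\mu(I)}\,(x-x_v),\qquad
\partial_u\ell_I(x)=\frac{p(u)e_I(u)(m-u)}{\sigma^2\mu(I)}\,(x-x_u).
\]
Both vanish if $I$ is pure. If $I$ is mixed with core $(a,b)$, both prefactors are positive. The point $x_v$ is the mean of the probability measure proportional to $(v-x)\,d\mu$ on $I$, and $e_I$ has mean zero under this measure. Jensen's inequality gives $e_I(x_v)\le0$, so $x_v\in[a,b]$. The weight $x-u$ gives $x_u\in[a,b]$ in the same way. Thus both derivatives are nonnegative for $x\ge b$ and nonpositive for $x\le a$.

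Now let $\ell_L=\ell_{(u,z)}$ and $\ell_R=\ell_{(z,v)}$, and suppose that there is no tie. By Lemma~\ref{lem:step}, $T$ lies between the two cores, and the slopes satisfy $\ell_R'>\ell_L'$. The derivative of $T$ in any one argument is therefore
\[
\partial T=\frac{(\partial\ell_L)(T)-(\partial\ell_R)(T)}{\ell_R'-\ell_L'}\ge0.
\]

It remains to account for ties, which occur exactly when $(u,v)$ is pure. This condition does not involve $z$, and under it $T=z$ is increasing in $z$. As $v$ increases, ties occur on an initial segment of its range. If this segment is nonempty, then $(u,z)$ is pure, so $T\ge z$ for all $v$, with equality on the segment. Hence $T$ is non-decreasing in $v$, and the case of $u$ is symmetric. Finally, two ordered triples can be joined within the domain by increasing first $v$, then $z$, then $u$.
\end{proof}

Let $\tau\in I=(u,v)$, and put $\alpha=\tau-u$, $\beta=v-\tau$ and $L=\alpha+\beta$. Let $g$ be the least squares line of $(x-\tau)_+$ on $I$, and let $q(x)=x-\tau-g(x)$. When $\mu$ is uniform, direct integration gives
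\begin{equation}\label{eq:uniform}
-g(u)=\frac{\alpha\beta^2}{L^2},\qquad g'=\frac{\beta^2(\beta+3\alpha)}{L^3},\qquad
q(v)=\frac{\beta\alpha^2}{L^2},\qquad q'=\frac{\alpha^2(\alpha+3\beta)}{L^3}.
\end{equation}

\begin{lemma}\label{lem:hinge}
For general $\mu$, all $x\in[0,1]$ and all $y\ge0$,
\[
|q(x)|\le\frac{3\kappa^2\alpha^2}{L^2}\qquad\text{and}\qquad -g(u+y)\ge\frac{\beta^2}{L^2}\Big(\frac{\alpha}{\kappa^2}-3\kappa^2y\Big).
\]
\end{lemma}

\begin{proof}
We use Jacobi's classical formula, which follows by solving the normal equations: the least squares line of a function on $I$ is the average of its chords through pairs $x_1,x_2\in I$, with weights proportional to $(x_1-x_2)^2p(x_1)p(x_2)$. After normalization, these weights are within a factor $\kappa^2$ of the weights for uniform $\mu$. Each of the four quantities in Eq.~(\ref{eq:uniform}) is nonnegative when $g$ is replaced by a chord of the hinge. So each is within a factor $\kappa^2$ of its uniform value.

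In particular $g'\le3\kappa^2\beta^2/L^2$, which gives the second bound. Likewise $0\le q'\le3\kappa^2\alpha^2/L^2$ and $0\le q(v)\le\kappa^2\beta\alpha^2/L^2$. The first bound follows for $x\ge v$ from $\beta+3(x-v)\le3$, and for $x\le v$ from $-q'\le q(x)\le q(v)$.
\end{proof}

If $\tau_i$ is the only breakpoint in $I$, then with $\tau=\tau_i$ we have
\begin{equation}\label{eq:one}
\ell_I=\ell_i^*+\Delta_ig=\ell_{i+1}^*-\Delta_iq .
\end{equation}

\subsection{The upper bound}

Set $\delta=\lambda^{2^{k-1}}$, $\gamma=\lambda\delta^4$ and $u_i(\varepsilon)=\max\{\tau_{i-1}-\varepsilon,0\}$. Note that $\gamma<\delta<\lambda<\rho$, that $\gamma\le\lambda^3$, and that $\lambda\le1/24$.

\begin{lemma}\label{lem:progress}
Let $i\in[k-1]$.
\begin{enumerate}
\item[(a)] Suppose that $0<z\le\tau_i-\gamma$, and that $z\ge\tau_{i-1}+\delta$ if $i\ge2$. Then
\[
T(u_i(\gamma),z,\tau_i+\delta)\ge z+(\tau_i-z)/(6\kappa^4).
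\]
\item[(b)] If $i\le k-2$, $0<d\le\rho$ and $\lambda d^2\ge\gamma$, then $T(u_i(\gamma),\tau_i-\gamma,\tau_{i+1}+d)\ge\tau_i+\lambda d^2$.
\item[(c)] If $0<\varepsilon\le\lambda^3$, then $T(u_i(\varepsilon),\tau_i-\varepsilon,\tau_{i+1}-\varepsilon)\ge\tau_i-\varepsilon^2/\lambda^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell_L,\ell_R$ be the lines of the left and right cells, and let $x\in[0,1]$ be the claimed lower bound. It suffices to show that $\ell_L(x)>\ell_R(x)$. If $i=1$, the left cell is pure and $\ell_L=\ell_1^*$. Otherwise its only breakpoint is $\tau_{i-1}$. We use Eq.~(\ref{eq:one}) and Lemma~\ref{lem:hinge} throughout.

(a) For $i\ge2$ the left cell has $\alpha=\gamma$ and $L\ge\delta$. So in all cases $\ell_L(x)\ge\ell_i^*(x)-3\kappa^2V\gamma^2/\delta^2$. The right cell contains only $\tau_i$, with $\alpha=\tau_i-z\ge\gamma$, $\beta=\delta$ and $L\le1$. Taking $y=\alpha/(6\kappa^4)$ gives $\ell_R(x)\le\ell_i^*(x)-\Delta\gamma\delta^2/(2\kappa^2)$. The claim follows from $\gamma<\Delta\delta^4/(6\kappa^4V)$.

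(b) For $i\ge2$ the left cell has $\alpha=\gamma$ and $L\ge\rho$. Since $\gamma\le\lambda^2\le\rho^2/(3\kappa^2)$, we get $\ell_L(x)\ge\ell_i^*(x)-V\gamma$. The right cell contains exactly $\tau_i$ and $\tau_{i+1}$, so $\ell_R-\ell_i^*=\Delta_ig_i+\Delta_{i+1}g_{i+1}$, where $g_i,g_{i+1}$ are the fits to the two hinges. This line has slope at most $V$. At $\tau_i-\gamma$ we have $g_i\le0$ and $g_{i+1}\le-\rho d^2/\kappa^2$, so its value there is at most $-12V\lambda d^2$. Hence
\[
\ell_R(x)-\ell_i^*(x)\le-12V\lambda d^2+V(\gamma+\lambda d^2)\le-10V\gamma .
\]

(c) Each mixed cell has $\alpha=\varepsilon$ and $L\ge\rho$. With $B=3\kappa^2V\varepsilon^2/\rho^2$, we get $\ell_L(x)\ge\ell_i^*(x)-B$ and $\ell_R(x)\le\ell_{i+1}^*(x)+B$. Finally, $\ell_i^*(x)-\ell_{i+1}^*(x)=\Delta_i\varepsilon^2/\lambda^2>2B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bw^s$ be the run started from $\bw^0=\tau_1\bt^0\le\bt^0$, with $w_0=0$ and $w_k=1$. The first $k-1$ cells of $\bw^0$ are pure, so $\bw^1\ge\bw^0$ by Lemma~\ref{lem:step}. By Lemma~\ref{lem:mono} and induction, $\bw^s$ is non-decreasing in $s$ and $\bw^s\le\bt^s$. In particular, a lower bound on a knot $w_j$ remains valid at all later times. Lemma~\ref{lem:mono} also lets us replace the arguments of $T$ by lower bounds when applying Lemma~\ref{lem:progress}.

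We divide the run into phases $h=1,\dots,k-1$. With $o=k-h-1$, we claim that at the start of phase $h$,
\begin{equation}\label{eq:phase}
w_{o+i+1}\ge\tau_i+\delta\qquad\text{for all }i\in[h].
\end{equation}
For $h=1$ this reads $w_k=1\ge\tau_1+\delta$, which is true. Each phase has two passes.

\emph{Forward pass.} For $i=1,\dots,h$ in turn, we wait until $w_{o+i}\ge\tau_i-\gamma$. When we reach index $i$, we have $w_{o+i-1}\ge u_i(\gamma)$, either trivially or by the previous index. By Eq.~(\ref{eq:phase}) we have $w_{o+i+1}\ge\tau_i+\delta$, and also $w_{o+i}\ge\tau_{i-1}+\delta$ if $i\ge2$. By part (a), the gap $\tau_i-w_{o+i}$ is multiplied by at most $1-1/(6\kappa^4)$ in each step until it is at most $\gamma$. So each wait lasts at most $N=\lceil6\kappa^4\log(1/\gamma)\rceil$ steps.

\emph{Backward pass}, performed only if $h\le k-2$. Let $d_0=\lambda$ and $d_{l+1}=\lambda d_l^2$, so that $d_l=\lambda^{2^{l+1}-1}\ge\delta$ for $l\le k-2$. We have $w_{o+h+1}=1\ge\tau_{h+1}+d_0$. For $i=h,\dots,1$ in turn, the forward pass and part (b) with $d=d_{h-i}$ show that one more step gives $w_{o+i}\ge\tau_i+d_{h-i+1}$. Afterwards $w_{o+i}\ge\tau_i+\delta$ for all $i\in[h+1]$, which is Eq.~(\ref{eq:phase}) for phase $h+1$.

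In the last phase $o=0$, so it ends with $w_i\ge\tau_i-\gamma\ge\tau_i-\lambda^3$ for all $i\in[k-1]$. Since $\log(1/\gamma)=(2^{k+1}+1)\log(1/\lambda)$, all phases together take at most $k^2(N+1)\le s_0$ steps. By part (c) and induction, $m$ further steps give $w_i\ge\tau_i-\lambda^{2+2^m}$ for all $i$. Hence $t_i^s\ge\tau_i-2^{-2^m}$ for $s\ge s_0+m$. The reflection $x\mapsto1-x$ preserves $\kappa$ and $\lambda$, and gives $t_i^s\le\tau_i+2^{-2^m}$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale both axes by $k$, so that $J=(0,k)$ and $\tau_i=i$. For $i\in[k-2]$ let $d_i=\frac18\,2^{-2^{k-2-i}}$. Then $d_{k-2}=1/16$ and $d_i=8d_{i+1}^2$. For $y\in(0,1/2]$ define the partition
\[
\bz(y)=(1-y,\ 1+d_1,\ 2+d_2,\ \dots,\ k-2+d_{k-2}).
\]
Its first cell is pure and every other cell contains exactly one breakpoint, so it has no ties. We claim that if $y\ge d_1$, then one step takes $\bz(y)$ to a partition that is at most $\bz(y/2)$. We use Eq.~(\ref{eq:uniform}).

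The second cell has $\alpha=y\ge\beta=d_1$. The first knot moves to the zero of the corresponding line $g$, so it advances by $\alpha L/(\beta+3\alpha)\le y/2$.

Now consider the knot $i+d_i$. The cell to its left has $\beta=d_i\le\alpha$, so its residual at this knot is $\beta\alpha^2/L^2\ge d_i/4$. If $i<k-2$, the cell to its right has $\beta=d_{i+1}$ and $\alpha\ge1/2$, so its residual at the knot is at most $\beta^2/\alpha\le2d_{i+1}^2=d_i/4$. If $i=k-2$, the cell to its right has $\beta=1$, and its residual is $\frac1{16}\alpha/(1+\alpha)^2\le\frac1{64}=d_i/4$. In both cases the right line is at least as large as the left line at the knot, so the knot does not move to the right. This proves the claim.

By Lemma~\ref{lem:mono} and induction, $\bt^0\le\bz(1/2)$ implies $\bt^s\le\bz(2^{-s-1})$ for all $s\le2^{k-3}$. In particular $t^s_{k-1}\le\tau_{k-1}-15/16$. Taking $\bt^0=\bz(1/2)$ and undoing the scaling proves the first statement.

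For random knots, $\bt^0\le\bz(1/2)$ holds if the first draw is at most $1/2$ and the $i$-th smallest of the other $k-2$ draws is at most $i$ for every $i$. The second condition says that the ceilings of these draws form a parking function of length $k-2$, and there are $(k-1)^{k-3}$ such sequences \citep{kw}. The probability is thus at least $\frac1{2k}\cdot\frac{(k-1)^{k-3}}{k^{k-2}}\ge\frac1{2ek^2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

For an interval $I$, let $M(I)=\E[\mathbf 1\{X\in I\}(1,X,X^2,Y,XY)]$, and let $\hat M(I)$ be its empirical version. For a fixed square-integrable $\psi$, the functions $\mathbf 1\{x\in I\}\psi(x,y)$ form a VC-subgraph class with a square-integrable envelope, and hence a Donsker class \citep[Sections 2.5--2.6]{vw}. We use two consequences. First, $\zeta_n:=\sup_I\norm{\hat M(I)-M(I)}=O_P(n^{-1/2})$. Second, $\hat M-M$ varies by $o_P(n^{-1/2})$ over intervals whose endpoints lie within $o_P(1)$ of those of a fixed interval.

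\paragraph{Tracking the population run.}
We claim that $\norm{\hat\bt^s-\bt^s}=O_P(n^{-1/2})$ for each fixed $s$. This is trivial for $s=0$, so assume it for some $s$. A least squares line is a smooth function of the five moments wherever the Gram matrix is invertible. Since $p$ is bounded, $M$ is locally Lipschitz in the finite endpoints of $I$. Therefore $\norm{\hat\ell_j^s-\ell_j^s}=O_P(n^{-1/2})$.

If the population run has a tie at $t_j^s$, the empirical slopes differ by $O_P(n^{-1/2})=o_P(\eta_n)$. With probability tending to one, neither run then moves this knot. Otherwise the population slopes differ by a positive constant. With probability tending to one, both runs then move the knot to the crossing point, which is a smooth function of the two lines. This proves the claim.

\paragraph{Local convergence.}
Let $\phi(x)=(1,x)^\top$. For any partition $\bt$,
\begin{equation}\label{eq:ols}
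\hat\ell_j-\ell_j^*=\hat G(I_j)^{-1}\hat h_j(I_j),
\end{equation}
where $\hat G(I)$ and $\hat h_j(I)$ are the empirical means of $\mathbf 1\{X\in I\}\phi(X)\phi(X)^\top$ and $\mathbf 1\{X\in I\}\phi(X)(Y-\ell_j^*(X))$. Let $\varepsilon=\norm{\bt-\btau}$ be small. On $I_j$, the function $f^*-\ell_j^*$ lies in $[0,V\varepsilon]$ and vanishes outside a bounded set of mass $O(\varepsilon)$. Hence the population version of $\hat h_j(I_j)$ is $O(\varepsilon^2)$, and $\hat h_j(I_j)=O(\varepsilon^2+\zeta_n)$. If $\varepsilon$, $\zeta_n$ and $\eta_n$ are below a small constant $\varepsilon_0$, then $\hat G(I_j)^{-1}$ is bounded and consecutive fitted slopes differ by at least $\Delta/2>\eta_n$. The step then does not fail, and for a constant $C$ the new knots satisfy
\[
\norm{\hat\bt'-\btau}\le C\max\{\varepsilon^2,\zeta_n\}.
\]
This holds for all such $\bt$ at once, so the sample may be reused.

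Let $\varepsilon_1=\min\{\varepsilon_0,1/(2C)\}$. By Theorem~\ref{thm:main}, there is $s_1$ with $\norm{\bt^{s_1}-\btau}\le\varepsilon_1/2$. With probability tending to one, $\norm{\hat\bt^{s_1}-\btau}\le\varepsilon_1$ and $\max\{C,1\}\zeta_n\le\varepsilon_1$. By induction, all later iterates stay within $\varepsilon_1$ of $\btau$, and
\[
\norm{\hat\bt^{s_1+m}-\btau}\le\max\{C^{-1}2^{-2^m},\,C\zeta_n\}\qquad\text{for all }m\ge0.
\]
Thus $\sup_{s\ge s_n}\norm{\hat\bt^s-\btau}=O_P(n^{-1/2})$.

\paragraph{Comparison with the oracle.}
Let $I_j^*$ be the $j$-th piece. Uniformly over $s\ge s_n$, the population version of $\hat h_j$ at the cell $\hat I_j^s$ is $O_P(1/n)$, and at $I_j^*$ it is zero. The second Donsker consequence gives $\hat h_j(\hat I_j^s)=\hat h_j(I_j^*)+o_P(n^{-1/2})$. Also $\hat h_j(I_j^*)=O_P(n^{-1/2})$ and $\hat G(\hat I_j^s)=\hat G(I_j^*)+o_P(1)$. Now Eq.~(\ref{eq:ols}) gives the first bound of the theorem. The second follows from $|\max_j\hat\ell_j-f^*|\le\max_j|\hat\ell_j-\ell_j^*|$.

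Finally, if $\bt^0$ has no tie, then the population run never has one, by Corollary~\ref{cor:merge}. With probability tending to one, every step above then has increasing slopes and increasing crossing points, and moves every knot to its crossing point. Such a step assigns each point to a largest line, so the run coincides with that of the original algorithm. \qed

\section{Proofs for Section~\ref{sec:plane}}\label{app:plane}

\begin{proof}[Proof of Theorem~\ref{thm:circle}]
Identify sectors with arcs of the unit circle. By homogeneity, the risk is a squared $L^2(\nu)$ distance, where $\nu(A)=\E[\norm{X}_2^2\,\mathbf 1\{X/\norm{X}_2\in A\}]$ is a finite measure with a positive density. The breakpoints are the $r$ directions at which $f^*$ is not differentiable. Each true piece has length less than $\pi$. We verify the three ingredients of the proof of Theorem~\ref{thm:main}.

\emph{Signs.} Let $I=(u,v)$ be a mixed arc of length at most $\pi$. The residual $e_I$ is convex and positively homogeneous on $\reals^2$, so $\{e_I<0\}$ is an open convex cone. Orthogonality to the linear function $\sin(\cdot-u)$ shows that $e_I$ takes both signs on $I$. So this cone meets $I$ in an arc $(a,b)\ne I$. If $a=u$, then $e_I\sin(\cdot-b)$ is nonnegative and not identically zero on $I$, which contradicts orthogonality. Likewise $b\ne v$. Since the cone is connected, it equals $(a,b)$. By convexity $\{e_I\le0\}$ is its closure, so $e_I>0$ outside $[a,b]$. We define cores as before.

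\emph{One step.} Let $\ell_j=\langle\bv_j,\cdot\rangle$ be the fits. On the $j$-th core we have $\ell_j\ge f^*\ge\ell_m$ for all $m\ne j$. Two fits coincide only if their cells are pure and lie in the same piece, so cells with equal fits form consecutive groups. Each group has length less than $\pi$, and hence there are at least three groups. The set on which a given fit is largest is the normal cone of $\mathrm{conv}\{\bv_1,\dots,\bv_k\}$ at the corresponding point, and it contains the cores of that group. Every $\bv_j$ is therefore a vertex, and the hull is a nondegenerate polygon. Its normal cones are arcs of length less than $\pi$, in the same cyclic order as the groups. Consequently $t_j'\in[b_j,a_{j+1}]$, the new cells again have length less than $\pi$, and Eq.~(\ref{eq:descent}) holds with a cyclic sum.

\emph{The limit.} Take a subsequence along which the knots converge. The limit cells have length at most $\pi$. If a limit cell is nonempty, its fit converges. If it is empty, its fit is either a true vertex or agrees with $f^*$ at two unit vectors whose distance tends to zero. In the latter case, decomposing $\bv_j$ along their sum and their difference gives $\norm{\bv_j}_2\le3\max_i\norm{\bv_i^*}_2$ eventually. The residuals are thus uniformly Lipschitz along the subsequence. With this Lipschitz constant in place of $V$, the argument in Appendix~\ref{app:main} shows that either all limit cells contain a breakpoint or the risk tends to zero. The first option is impossible when $k\ge r+1$.

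For the last statement, let $f^*(\bx)=|x_1|+|x_2|$, so that $r=4$. Let the covariate be standard Gaussian, and take the four sectors bounded by the diagonals. By symmetry their fits are $\pm cx_1$ and $\pm cx_2$ for some $c>0$. This partition is therefore fixed, and its output $c\max\{|x_1|,|x_2|\}$ differs from $f^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
Let $\mu_0$ be uniform on $S=\{\bx:|x_1|\le|x_2|,\ 1\le|x_2|\le2\}$, let $U$ be uniform on $[-2,2]^2$, and set $\mu_\varepsilon=(1-\varepsilon)\mu_0+\varepsilon U$. Under $\mu_0$, the function $|x_1|-|x_2|/2$ is even in $x_1$ and has conditional mean zero given $x_2$. The least squares fits on the upper and lower halves of $S$ are therefore $\theta_0=(x_2/2,\,-x_2/2)$. The risk of their maximum is $\E_{\mu_0}[x_2^2]/12>1/12$.

Let $B$ be a closed ball around $\theta_0$, small enough that for each pair $\theta\in B$ the boundary between its two cells separates the halves of $S$. On $B$, each moment in the normal equations under $\mu_\varepsilon$ equals $1-\varepsilon$ times a constant plus $\varepsilon$ times a bounded Lipschitz function of $\theta$. The AM map on $B$ is thus $O(\varepsilon)$-Lipschitz and takes values within $O(\varepsilon)$ of $\theta_0$. For small $\varepsilon>0$ it is a contraction of $B$ into itself, so it has a fixed point $\theta_\varepsilon$ that attracts all of $B$. Both pieces of $\theta_\varepsilon$ are active. Since $\theta_\varepsilon\to\theta_0$ as $\varepsilon\to0$, its risk exceeds $1/12$ for small $\varepsilon$.
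\end{proof}

\end{document}
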